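\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\Pin}{\Pi_{\mathrm{in}}}
\newcommand{\Pout}{\Pi_{\mathrm{out}}}
\newcommand{\Ain}{A_{\mathrm{in}}}
\newcommand{\Aout}{A_{\mathrm{out}}}
\newcommand{\Kin}{\mathcal{K}_{\mathrm{in}}}
\newcommand{\Kout}{\mathcal{K}_{\mathrm{out}}}
\newcommand{\bigO}{\operatorname{\mathbf{O}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Quantum oblique eigenprojection with a paused clock}
\author{Claude}
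\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A curve that divides the spectrum of a matrix $A$ determines a projection $\Pi$, which need not be orthogonal. Dalzell and Su recently showed that $\Pi$ can be block encoded with a normalization factor independent of the gap $\delta$, using a number of queries nearly linear in $1/\delta$. Their proof discretizes a resolvent integral, evaluates its discrete Fourier transform, and preconditions the result on both sides.

We give a short proof that needs none of these steps. We run the recurrence $x_j=Ax_{j-1}$ over all integer times and pause it for about $1/\delta$ steps. A geometric series then bounds the inverse of the resulting bidiagonal operator and shows that it contains a square array of exact copies of $\Pi$. One matrix inversion completes the algorithm.

The argument also removes a logarithmic factor from the query complexity, and it extends to the more general regions treated by Dalzell and Su.
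\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Many quantum algorithms work by isolating part of the spectrum of a matrix. The best known example is ground state preparation, where the matrix is Hermitian and the wanted eigenvalue lies at a distance $\delta$ from the others. Quantum singular value transformation (QSVT) applies a polynomial approximation of a step function, and so performs the projection at a cost linear in $1/\delta$~\cite{GSLW,LinTong}. Low and Su extended this kind of filtering to non-normal matrices with real spectra~\cite{QEVP}.

When the unwanted eigenvalues may surround the wanted ones in the complex plane, the maximum modulus principle rules out a polynomial filter. The usual remedy is to integrate the resolvent along a separating contour, as in recent algorithms for Riccati and Sylvester equations~\cite{RZL,WL,WWLLJ}. In general this block encodes the eigenprojection with a normalization factor proportional to $1/\delta$, and any computation that uses the projection pays for that factor again.

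Dalzell and Su~\cite{DS} removed this loss. Let $A/\alpha_A$ be block encoded, and let $\Pin$ be the eigenprojection of $A$ for the unit disk. Under a spectral-set condition with constant $c$ and gap $\delta$, their main theorem~\cite[Theorem 2]{DS} block encodes $\Pin$ with normalization factor $\bigO(c\norm{\Pin})$ and accuracy $\varepsilon$ using
\begin{equation}
\label{eq:ds}
\bigO\!\left(\frac{c\,\alpha_A\norm{\Pin}}{\delta}\,\log\frac{c\norm{\Pin}}{\varepsilon}\,\log\frac1\varepsilon\right)
\end{equation}
queries. The proof replaces the contour integral by a quadrature and finds all the discrete Fourier modes of the resolvent through an aliasing identity. It bounds these modes, the quadrature error and the resolvent, and then combines the bounds in a four-part estimate for a preconditioned block matrix. We know of no other proof.

In this work, we prove the theorem by a more direct route. Under the same condition, we obtain the normalization factor $24c\norm{\Pin}$ with
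\begin{equation}
\label{eq:ours}
\bigO\!\left(\frac{c\,\alpha_A\norm{\Pin}}{\delta}\,\log\frac1\varepsilon\right)
\end{equation}
queries. The only nontrivial result that we import is the QSVT inversion of a matrix, which~\cite{DS} also uses.

The idea is to make $\Pin$ occur many times in the inverse of one bidiagonal operator. For the recurrence $x_j=Ax_{j-1}$ on the integers, the decaying response to a source equals $\Pin$ at the moment the source acts. If the recurrence is then paused, the response keeps this value. A pause of about $1/\delta$ steps changes our bound on the inverse by only a constant factor, and it strengthens the signal by the required factor $1/\delta$. The identity behind this is exact, so there is no quadrature error to control. This is also why one logarithm disappears.

The ingredients have a long history. The two-sided response is the Green's function of an exponential dichotomy~\cite[Section 7.6]{Henry}, which underlies the classical method of Bulgakov and Godunov for splitting a spectrum by a circle~\cite{BG}. Padding a history state with identity steps is familiar from quantum differential equation solvers~\cite{Berry,BCOW} and eigenvalue transformation~\cite{QEVP}. So is bounding its inverse one diagonal at a time~\cite{BerryCosta}. From Dalzell and Su we take the insight that the block carrying $\Pin$ should be amplified on both the input and the output side before inverting, which they achieve with the block preconditioning of~\cite{LowSu}. A single enlarged linear system also gives tight normalization factors for matrix polynomials in~\cite{NT}, again starting from a contour quadrature. Our contribution is to place the padding in the middle of a two-sided history, where it does the work of the preconditioner and makes the contour unnecessary.

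Sections~\ref{sec:green} and~\ref{sec:pause} explain the construction, and Section~\ref{sec:regions} discusses other regions. The complete proof of the main theorem is in Appendix~\ref{app:disk}, which can be read on its own.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exponential dichotomy and its Green's function}
\label{sec:green}

Let $A$ be a square matrix with no eigenvalue on the unit circle. Write $\Pin$ for the projection onto the generalized eigenvectors with eigenvalues inside the circle, along those with eigenvalues outside, and set $\Pout=I-\Pin$. We are given a unitary whose top-left block is $A/\alpha_A$. We want a unitary whose top-left block is close to $\Pin/\alpha_\Pi$, with the normalization factor $\alpha_\Pi$ as small as possible.

As Dalzell and Su point out, the role of their spectral-set condition is to make powers decay. With $K=2c\norm{\Pin}$, it gives
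\begin{equation}
\label{eq:decay}
\norm{A^k\Pin}\le K(1-\delta)^k,\qquad
\norm{A^{-k}\Pout}\le K(1-\delta)^k\qquad(k\ge0),
\end{equation}
where negative powers are taken on the image of $\Pout$. In words, one part of the space decays forward in time and the other decays backward. This property is called an \emph{exponential dichotomy}, and it is all that we use.

Now drive the recurrence with a source $\psi$ at time $i$. That is, require $x_j-Ax_{j-1}$ to equal $\psi$ for $j=i$ and to vanish at every other integer $j$. The solution that decays in both directions is
\begin{equation}
\label{eq:response}
x_j=\begin{cases}
A^{j-i}\Pin\psi & j\ge i,\\
-A^{j-i}\Pout\psi & j<i.
\end{cases}
\end{equation}
In particular $x_i=\Pin\psi$, so solving the recurrence performs the projection. However, the response lasts for about $1/\delta$ steps, and the solution operator can have norm of order $K/\delta$. Reading a single block of this operator therefore gives a normalization factor of order $K/\delta$. This is the loss of the contour method, seen in the time domain.

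%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Pausing the clock}
\label{sec:pause}

Choose $m\approx1/\delta$, and replace the recurrence by $x_j=x_{j-1}$ at the $2m$ times $0\le j<2m$. We call these times the \emph{pause}. Let $L$ be the bidiagonal operator of the modified recurrence. The response~\eqref{eq:response} keeps its form, except that the exponent now counts only steps outside the pause. Within the pause no power of $A$ appears at all. For $m=2$, this part of $L^{-1}$ reads
\begin{equation}
\label{eq:picture}
\left[\begin{array}{cc|cc}
\Pin & -\Pout & -\Pout & -\Pout\\
\Pin & \Pin & -\Pout & -\Pout\\ \hline
\Pin & \Pin & \Pin & -\Pout\\
\Pin & \Pin & \Pin & \Pin
\end{array}\right].
\end{equation}
The lower-left quarter is an $m\times m$ array of copies of $\Pin$. If we spread the source uniformly over the first half of the pause and read the solution uniformly over the second half, we obtain $m\Pin$.

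Meanwhile, the pause delays the decay of the response by at most $2m$ steps, so $\norm{L^{-1}}=\bigO(Km)$. The signal and the norm now carry the same factor $m$. Inverting $L$ thus block encodes $\Pin$ with normalization factor $\bigO(K)$, at a cost set by the condition number $\bigO(\alpha_AK/\delta)$.

A circuit cannot store a clock that runs over all the integers, but it does not have to. QSVT inverts $L$ by applying a polynomial in $L$ and $L^\dagger$ of some degree $d$, and such a polynomial moves the clock by at most $d$ steps. Clock values farther from the pause can be discarded with no error. The truncated matrix may well be exponentially ill conditioned. This is harmless, because we apply the polynomial to it and never need its inverse. The resulting algorithm is Theorem~\ref{thm:disk}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{More general regions and applications}
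\label{sec:regions}

Dalzell and Su treat other regions through an analytic function $f$ that sends the wanted eigenvalues inside the unit circle and the rest outside. Their hypotheses give the decay~\eqref{eq:decay} for $f(A)$, so our theorem applies directly. This recovers~\cite[Theorem 3]{DS} with one logarithm fewer (Theorem~\ref{thm:region}).

For a half-plane we can take $f$ to be a Cayley transform, and we can clear its denominator in the recurrence. There is then no need to block encode $f(A)$, and the polylogarithmic factor in the half-plane bound of~\cite{DS} becomes a single logarithm (Corollary~\ref{cor:half}).

The applications in~\cite{DS}, to eigenstate preparation and to Riccati and Sylvester equations, use the projection only through its block encoding. Their reductions therefore work unchanged with our circuits.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
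\section{Discussion}
\label{sec:discuss}

We have reduced oblique eigenprojection to one geometric series and one matrix inversion. The length of the pause depends only on the gap, and the only approximation in the algorithm is that of $1/x$ by a polynomial.

The time domain also clarifies the original construction. In the Fourier basis, the matrix inverted in~\cite{DS} describes the same recurrence on a cyclic clock, with one clock value given extra weight in place of a pause. Since their theorem is phrased as a statement about that particular circuit, we verify it too, in Appendix~\ref{app:ds}. The main proof does not depend on this verification.

As in~\cite{DS}, the cost is governed by the worst-case decay parameters $K$ and $\delta$. When the smallest gap and the strongest non-normality occur in different parts of the spectrum, a contour adapted to the input can do better~\cite[Remark 1.1]{WWLLJ}. It would be interesting to adapt the paused clock to such inputs.

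%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Eigenprojection on the unit disk}
\label{app:disk}

This appendix makes Sections~\ref{sec:green} and~\ref{sec:pause} precise and proves the main theorem.

\subsection{Setting}

A unitary $U$ block encodes a matrix $B$ with normalization factor $\alpha$ and accuracy $\varepsilon$ if
\[
\norm{(\bra0\otimes I)\,U\,(\ket0\otimes I)-B/\alpha}\le\varepsilon .
\]
The input is a unitary $O_A$ that block encodes $A/\alpha_A$ exactly. A query is one use of $O_A$ or $O_A^\dagger$, possibly controlled. Throughout, $0<\varepsilon\le1/2$ and $0<\delta<1$, and, as in~\cite{DS}, the algorithm is given the bounds that appear in the hypotheses. We form products and linear combinations of block encodings in the standard way, and we use the following result.

\begin{lemma}[QSVT inversion {\cite[Corollaries 18 and 67 of the full version]{GSLW}}]
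\label{lem:qsvt}
For every $\kappa\ge2$ there is a real odd polynomial $p(x)=x\,q(x^2)$ of degree $d=\bigO(\kappa\log(1/\varepsilon))$ such that $\abs{p}\le1$ on $[-1,1]$ and $\abs{p(x)-1/(2\kappa x)}\le\varepsilon$ on $[1/\kappa,1]$. Given an exact block encoding of any finite matrix $X$ with normalization factor one, $d$ uses of it and its inverse block encode $X^\dagger q(XX^\dagger)$ exactly, with normalization factor one.
\end{lemma}

\begin{definition}[Exponential dichotomy]
\label{def:dich}
Let $\Pin$ be a projection that commutes with $A$, and let $\Pout=I-\Pin$. We say that $A$ has a \emph{$(K,\delta)$-dichotomy} with projection $\Pin$ if $A$ is invertible on the image of $\Pout$ and
\[
\norm{A^k\Pin},\ \norm{A^{-k}\Pout}\le K(1-\delta)^k\qquad\text{for all }k\ge0.
\]
\end{definition}

The case $k=0$ forces $K\ge1$. We assume $\Pin\ne0$, since otherwise there is nothing to implement. We write $\Ain$ and $\Aout$ for the restrictions of $A$ to the images of $\Pin$ and $\Pout$. A compact set $\mathcal K$ containing the spectrum of $B$ is a \emph{spectral set} for $B$ with constant $c$ if $\norm{g(B)}\le c\max_{\mathcal K}\abs g$ for all $g$ analytic near $\mathcal K$.

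\subsection{Inverse of the paused recurrence}

Let $A$ act on $\mathcal H$, and fix an integer $m\ge1/\delta$. On $\ell^2(\mathbb Z)\otimes\mathcal H$, whose first factor is the \emph{clock}, define
\begin{equation}
\label{eq:L}
L=I-W,\qquad
W=\sum_{j\in\mathbb Z}\ketbra{j}{j-1}\otimes B_j,\qquad
B_j=\begin{cases}I&0\le j<2m,\\ A&\text{otherwise}.\end{cases}
\end{equation}
The uniform superpositions over the two halves of the pause are
\[
\ket u=\frac1{\sqrt m}\sum_{j=0}^{m-1}\ket j,\qquad
\ket v=\frac1{\sqrt m}\sum_{j=m}^{2m-1}\ket j .
\]

\begin{lemma}[Paused recurrence]
\label{lem:pause}
If $A$ has a $(K,\delta)$-dichotomy with projection $\Pin$, then $L$ is invertible and
\[
\norm{L^{-1}}\le6Km,\qquad
(\bra v\otimes I)\,L^{-1}\,(\ket u\otimes I)=m\,\Pin .
\]
\end{lemma}

\begin{proof}
We abbreviate $I\otimes\Pin$ to $\Pin$, and likewise for $\Pout$. Both commute with $W$, and $W$ is invertible on the image of $\Pout$. The operator $W^k\Pin$ moves the clock $k$ steps forward and applies $A^a\Pin$, where $a\ge\max(k-2m,0)$ counts the steps taken outside the pause. Similarly, $W^{-k}\Pout$ moves the clock $k$ steps backward and applies $A^{-a}\Pout$ with $a\ge\max(k-2m,0)$. Distinct clock values stay distinct, so both operators have norm at most $K(1-\delta)^{\max(k-2m,0)}$. Hence the series
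\begin{equation}
\label{eq:G}
G=\sum_{k\ge0}W^k\Pin-\sum_{k\ge1}W^{-k}\Pout
\end{equation}
converges, with $\norm G\le2K(2m+1/\delta)\le6Km$. Telescoping gives $LG=GL=\Pin+\Pout=I$.

For $0\le i<j<2m$, the only term of~\eqref{eq:G} that moves the clock from $i$ to $j$ is $W^{j-i}\Pin$, and it applies $B_j\cdots B_{i+1}\Pin=\Pin$. The states $\ket u$ and $\ket v$ select $m^2$ such pairs $(i,j)$, each with weight $1/m$.
\end{proof}

\subsection{Block encoding with a finite clock}

For an operator $X$ on $\ell^2(\mathbb Z)\otimes\mathcal H$, let $X_N$ be the finite submatrix with clock values $-N\le j<N$.

\begin{lemma}[Finite clock]
\label{lem:finite}
Suppose that $X$ changes the clock by at most one, that $\norm X\le1$, and that $\norm{X^{-1}}\le\kappa$ with $\kappa\ge2$. Suppose also that one query block encodes each $X_N$ exactly, with normalization factor one. Then $\bigO(\kappa\log(1/\varepsilon))$ queries block encode $(\bra v\otimes I)X^{-1}(\ket u\otimes I)$ with normalization factor $2\kappa$ and accuracy $\varepsilon$.
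\end{lemma}

\begin{proof}
Take $p$, $q$ and $d$ from Lemma~\ref{lem:qsvt}. In the polar decomposition $X^\dagger=VR$, the factor $V$ is unitary and $R=(XX^\dagger)^{1/2}$ has its spectrum in $[1/\kappa,1]$. Since $X^{-1}=VR^{-1}$,
\begin{equation}
\label{eq:polar}
\norm{X^\dagger q(XX^\dagger)-\frac{X^{-1}}{2\kappa}}
=\norm{p(R)-\frac{R^{-1}}{2\kappa}}\le\varepsilon .
\end{equation}
Each monomial of $X^\dagger q(XX^\dagger)$ has at most $d$ factors, so starting from $\ket u$ it never takes the clock outside $-d\le j<m+d$. For $N\ge2m+d$, replacing $X$ by $X_N$ therefore does not change its action on $\ket u\otimes\mathcal H$. It remains to prepare $\ket u$, apply the block encoding of $X_N^\dagger q(X_NX_N^\dagger)$ from Lemma~\ref{lem:qsvt}, and unprepare $\ket v$.
\end{proof}

\begin{theorem}[Oblique eigenprojection on the unit disk]
\label{thm:disk}
If $A$ has a $(K,\delta)$-dichotomy with projection $\Pin$, then $\Pin$ can be block encoded with normalization factor $12K$ and accuracy $\varepsilon$, using
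\[
\bigO\!\left(\frac{\alpha_AK}{\delta}\log\frac1\varepsilon\right)
\]
queries. In particular, let $\Pin$ be the eigenprojection for the unit disk, and suppose that $\Ain$ and $\Aout^{-1}$ have spectral sets with constant $c$ inside $\{\abs z\le1-\delta\}$. Then the conclusion holds with $K=2c\norm{\Pin}$.
\end{theorem}

\begin{proof}
If $\alpha_A<1$, then $\Pin=I$ and no query is needed, so assume $\alpha_A\ge1$. Let $m$ be the least power of two with $m\ge1/\delta$, and set $X=L/(1+\alpha_A)$. Then $\norm X\le1$, and Lemma~\ref{lem:pause} gives
\[
\norm{X^{-1}}\le\kappa:=6Km(1+\alpha_A)\le24\alpha_AK/\delta .
\]
To block encode $W_N/\alpha_A$, increment the clock and flag any overflow on an ancilla. Then apply $O_A$ if the new clock value lies outside the pause, and otherwise apply to another ancilla a rotation with top-left entry $1/\alpha_A$. A linear combination with the identity block encodes $X_N$ with one query. Lemmas~\ref{lem:pause} and~\ref{lem:finite} now give a unitary whose top-left block is within $\varepsilon$ of
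\[
\frac{(1+\alpha_A)\,m\,\Pin}{2\kappa}=\frac{\Pin}{12K},
\]
using $\bigO(\kappa\log(1/\varepsilon))$ queries.

For the last claim, take $g(z)=z^k$ to get $\norm{\Ain^k},\norm{\Aout^{-k}}\le c(1-\delta)^k$, and note that $\norm{\Pout}\le1+\norm{\Pin}\le2\norm{\Pin}$.
\end{proof}

Theorem~\ref{thm:disk} covers both special cases listed in~\cite[Theorem 2]{DS}.
\begin{enumerate}
\item If the numerical ranges of $\Ain$ and $\Aout^{-1}$ lie in $\{\abs z\le1-\delta\}$, take $c=1+\sqrt2$. The numerical range is always a spectral set with this constant~\cite{CP}.
\item If $\Ain$ and $\Aout$ have eigenbases with condition number at most $\kappa_V$, their spectra are spectral sets with $c=\kappa_V$. If all eigenvalues lie at distance at least $\delta_{\mathrm{eig}}$ from the circle, take $\delta=\delta_{\mathrm{eig}}/2$. This works because $\delta_{\mathrm{eig}}\le1$, so that $1/(1+\delta_{\mathrm{eig}})\le1-\delta_{\mathrm{eig}}/2$.
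\end{enumerate}
One may prefer to measure the error after multiplying by the normalization factor. Replacing $\varepsilon$ by $\varepsilon/(12K)$ then gives $\bigO(\alpha_AK\delta^{-1}\log(K/\varepsilon))$ queries, which is still within~\eqref{eq:ds}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Eigenprojection on other regions}
\label{app:regions}

This appendix proves the claims of Section~\ref{sec:regions}. Here $\Pin\ne0$ is the eigenprojection for any part of the spectrum of $A$. We assume that $\Ain$ and $\Aout$ have spectral sets $\Kin$ and $\Kout$ with constant $c$, and we set $K=2c\norm{\Pin}$.

\begin{theorem}[Oblique eigenprojection on general regions]
\label{thm:region}
Let $f$ be analytic near $\Kin\cup\Kout$, with $\abs f\le1-\delta_f$ on $\Kin$ and $\abs f\ge1+\delta_f$ on $\Kout$ for some $\delta_f>0$. Then $\Pin$ can be block encoded with normalization factor $12K$ and accuracy $\varepsilon$, using $\bigO(\alpha_{f(A)}K\delta_f^{-1}\log(1/\varepsilon))$ queries to a block encoding of $f(A)/\alpha_{f(A)}$.
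\end{theorem}

\begin{proof}
Since $\delta_f\le1$, both $1-\delta_f$ and $1/(1+\delta_f)$ are at most $1-\delta_f/2$. Taking $g=f^k$ on $\Kin$ and $g=f^{-k}$ on $\Kout$ shows that $f(A)$ has a $(K,\delta_f/2)$-dichotomy with projection $\Pin$. Apply Theorem~\ref{thm:disk}.
\end{proof}

\begin{corollary}[Oblique eigenprojection on a half-plane]
\label{cor:half}
Suppose that $\Kin$ and $\Kout$ lie in $\{\abs z\le\alpha_A\}$, with $\operatorname{Re}z\ge\gamma$ on $\Kin$ and $\operatorname{Re}z\le-\gamma$ on $\Kout$ for some $\gamma>0$. Then $\Pin$ can be block encoded with normalization factor $36K$ and accuracy $\varepsilon$, using $\bigO(\alpha_AK\gamma^{-1}\log(1/\varepsilon))$ queries to $O_A$.
\end{corollary}

\begin{proof}
Let $f(z)=(2\alpha_A-z)/(2\alpha_A+z)$ and $\delta=4\gamma/(9\alpha_A)$. On $\Kin$,
\[
\abs{f(z)}^2=1-\frac{8\alpha_A\operatorname{Re}z}{\abs{2\alpha_A+z}^2}\le1-2\delta\le(1-\delta)^2 .
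\]
Since $1/f(z)=f(-z)$, the same bound holds for $1/f$ on $\Kout$. So $f(A)$ has a $(K,\delta)$-dichotomy with projection $\Pin$. Let $m$ be the least power of two with $m\ge1/\delta$, and form $L$ as in~\eqref{eq:L} with $f(A)$ in place of $A$.

Write $Y=A/(2\alpha_A)$, so that $f(A)=(I+Y)^{-1}(I-Y)$. Let $S=\sum_j\ketbra j{j-1}$, and let $Z$ be the diagonal clock operator equal to $1$ in the pause and $-1$ elsewhere. Clearing the denominator gives
\[
X:=\tfrac13\bigl(I\otimes(I+Y)\bigr)L
=\tfrac13\bigl[(I-S)\otimes I+(I-ZS)\otimes Y\bigr].
\]
This is a linear combination of four contractions with weights $\frac13,\frac13,\frac16,\frac16$. Thus $\norm X\le1$, and one controlled query block encodes $X_N$. Since $\norm{(I+Y)^{-1}}\le2$, Lemma~\ref{lem:pause} gives $\norm{X^{-1}}\le36Km$. By Lemmas~\ref{lem:pause} and~\ref{lem:finite}, $\bigO(Km\log(1/\varepsilon))$ queries block encode $\Pin(I+Y)^{-1}$ with normalization factor $24K$ and accuracy $\varepsilon$. Finally, multiply on the right by $I+Y$, which one query block encodes with normalization factor $3/2$.
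\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The preconditioned circuit of Dalzell and Su}
\label{app:ds}

The series~\eqref{eq:G} also shows that the specific circuit of~\cite[Theorem 2]{DS} attains~\eqref{eq:ds}. That circuit inverts
\[
\widetilde M=(TF\otimes I)\Bigl(\sum_{j=0}^{n-1}\ketbra jj\otimes(I-\omega^{-j}A)\Bigr)(F^\dagger T\otimes I)
\]
and reads off the $(0,0)$ block. Here $\omega=\mathrm e^{2\pi\mathrm i/n}$, $F_{kj}=\omega^{jk}/\sqrt n$, and $T=\operatorname{diag}(n^{-1/2},1,\dots,1)$. As before, we may assume $\alpha_A\ge1$.

\begin{proposition}[Two-sided preconditioning]
If $A$ has a $(K,\delta)$-dichotomy with projection $\Pin$ and $n\ge\delta^{-1}\ln(4K/\varepsilon)$, then this circuit block encodes $\Pin$ with normalization factor $16K$ and accuracy $\varepsilon$, using $\bigO(\alpha_AKn\log(1/\varepsilon))$ queries.
\end{proposition}

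\begin{proof}
Conjugation by $F$ turns $\operatorname{diag}(\omega^{-j})$ into the cyclic shift $C\ket j=\ket{j+1\bmod n}$. Hence $\widetilde M=(T\otimes I)(I-C\otimes A)(T\otimes I)$. Telescoping as in Lemma~\ref{lem:pause},
\[
(I-C\otimes A)^{-1}=\sum_{k\ge0}C^k\otimes A^k\Pin-\sum_{k\ge1}C^{-k}\otimes A^{-k}\Pout .
\]
Put $\rho=(1-\delta)^n\le\varepsilon/(4K)$. Each block of this inverse collects the exponents in one residue class modulo $n$, so it has norm at most $2K/(1-\rho)\le4K$. Its $(0,0)$ block $S_0$ satisfies $\norm{S_0-\Pin}\le2K\rho/(1-\rho)\le\varepsilon$. The norm of a block matrix is at most the Euclidean norm of the list of its block norms, so
\[
\bigl\lVert\widetilde M^{-1}\bigr\rVert\le4K\operatorname{tr}(T^{-2})\le8Kn .
\]
One query block encodes $X=\widetilde M/(1+\alpha_A)$. Lemma~\ref{lem:qsvt} and~\eqref{eq:polar}, with $\kappa=8Kn(1+\alpha_A)$ and accuracy $\varepsilon/2$, then block encode $\widetilde M^{-1}/(16Kn)$ with the stated number of queries. The $(0,0)$ block of this matrix is $S_0/(16K)$, which is within $\varepsilon/2$ of $\Pin/(16K)$.
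\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{Berry}
D.~W. Berry, \emph{High-order quantum algorithm for solving linear differential equations}, J. Phys. A \textbf{47} (2014), 105301, arXiv:1010.2745.

\bibitem{BCOW}
D.~W. Berry, A.~M. Childs, A.~Ostrander, and G.~Wang, \emph{Quantum algorithm for linear differential equations with exponentially improved dependence on precision}, Commun. Math. Phys. \textbf{356} (2017), 1057--1081, arXiv:1701.03684.

\bibitem{BerryCosta}
D.~W. Berry and P.~C.~S. Costa, \emph{Quantum algorithm for time-dependent differential equations using Dyson series}, arXiv:2212.03544.

\bibitem{BG}
H.~Ya. Bulgakov and S.~K. Godunov, \emph{Circular dichotomy of a matrix spectrum}, Siberian Math. J. \textbf{29} (1988), 734--744.

\bibitem{CP}
M.~Crouzeix and C.~Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. \textbf{38} (2017), 649--655.

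\bibitem{DS}
A.~M. Dalzell and Y.~Su, \emph{Quantum oblique eigenprojection}, 2026, arXiv:2609.40254.

\bibitem{GSLW}
A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe, \emph{Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics}, Proc. 51st ACM STOC (2019), 193--204; full version arXiv:1806.01838.

\bibitem{Henry}
D.~Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Mathematics \textbf{840}, Springer, 1981.

\bibitem{LinTong}
L.~Lin and Y.~Tong, \emph{Near-optimal ground state preparation}, Quantum \textbf{4} (2020), 372.

\bibitem{QEVP}
G.~H. Low and Y.~Su, \emph{Quantum eigenvalue processing}, SIAM J. Comput. \textbf{55} (2026), 135, arXiv:2401.06240.

\bibitem{LowSu}
G.~H. Low and Y.~Su, \emph{Quantum linear system algorithm with optimal queries to initial state preparation}, Quantum \textbf{10} (2026), 2041, arXiv:2410.18178.

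\bibitem{RZL}
P.~Rodenas-Ruiz, A.~Zhao, and J.~Lee, \emph{Quantum solvers for nonlinear matrix equations in quantum chemistry}, 2026, arXiv:2605.16189.

\bibitem{NT}
C.~Wang, X.-N. Zhuang, M.~Dou, Z.-Y. Chen, Y.-C. Wu, and G.-P. Guo, \emph{Norm-tight block-encodings for quantum matrix functions: unifying fractional dynamics and non-Hermitian polynomials}, 2026, arXiv:2612.12829.

\bibitem{WWLLJ}
J.~Wang, Y.~Wang, B.~Li, J.-P. Liu, and Z.~Ji, \emph{Near-optimal quantum algorithm and complexity analysis for Riccati problems}, 2026, arXiv:2609.37207.

\bibitem{WL}
Y.~Wang and J.-P. Liu, \emph{Sign embedding quantum algorithms for matrix equations and matrix functions}, 2026, arXiv:2604.25333.

\end{thebibliography}

\end{document}
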